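# Classifying special interest groups in web graphs with one-sided error

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Cooper's model of a secret society, each of $t$ new vertices is red with probability $p$ and otherwise blue, and attaches $m$ edges preferentially. Blue vertices link only to blue vertices. For all fixed $m\ge1$ and known $0<p<1$, we find how many vertices of one colour can be recognised if **whp** no vertex of the other colour is mis-classified. With no blue errors, the least proportion of mis-classified red vertices is $\lambda-\Theta((\log t)^{-\kappa})$ if $mp\ne1$, and $1-(2+o(1))/((m-1)\log\log t)$ if $mp=1$. Here $\lambda$ is Cooper's upper bound and $\kappa$ is explicit. With no red errors, the greatest proportion of blue vertices recognised is $\Theta((\log t)^{-(2+p)/(m+1+p)})$. Our algorithms take linear and quadratic time respectively. The matching bounds hold even for algorithms which know the order of arrival.

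## 1 Introduction

### 1.1 Definition of the problem

Cooper [5] posed the following problem. The vertices of a web graph have hidden colours. The blue vertices are a secret society, and link only to fellow members. The red vertices link to both colours. We are shown the graph and asked for the colours. Not every vertex can be classified correctly, so we ask how many vertices of one colour can be named without naming a vertex of the other.

The model is as follows. Fix $m\ge1$ and $0<p<1$, and put $q=1-p$. The initial graph $G(0)$ is fixed, has out-degree $m$, contains both colours, and has no edge from blue to red. At step $s$ we obtain $G(s)$ by adding a vertex $s$, which is red with probability $p$ and has $m$ out-edges. If $s$ is blue, all these edges go to blue vertices. If $s$ is red, each edge independently goes to a red vertex with probability $p$, and otherwise to a blue vertex.

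An edge going to colour $A\in\{R,B\}$ chooses the $A$-coloured vertex $w$ with probability $d(w,s-1)/D_A(s-1)$, independently of the other edges of $s$. Here $d(w,s)$ is the degree of $w$ in $G(s)$, and $D_A(s)$ is the total degree of colour $A$. As in [5], an algorithm is given $p$ and the directed graph $G(t)$, but no ages or colours. It partitions the vertices into a set $\boldsymbol R$ declared red and a set $\boldsymbol B$ declared blue.

Let $\lambda$ be the least non-negative root of $\lambda=(q+\lambda p)^m$. The main theorem of [5] gives an algorithm which **whp** is correct on all blue vertices, and on all red vertices of degree at least $t^\alpha\log t$, for a certain $\alpha>0$. If $q>\lambda$, this degree is reduced to $K\log t$. The limiting proportion of mis-classified red vertices is at most $\lambda$. When $mp\le1$ we have $\lambda=1$, and the last two statements are empty. No lower bounds are given.

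Later work has treated related models. Hajek and Sankagiri [7] study community recovery when the order of arrival is known. J. Wang and Xu [10] recover central vertices of a planted forest from a snapshot. The closest result is that of Y. Wang and J. Wang [11], for a block model with positive symmetric affinities and random out-degrees. Under a separation condition which holds for almost all parameters, they classify all vertices of degree at least $K\log t$ from the degrees of their neighbours. They also show that the order $\log t$ is necessary, and that some positive proportion of all vertices must be mis-classified.

Our test for a single vertex of high degree uses the idea of [11], and the two statements about degree below are counterparts of their results for Cooper's model. The new results are the matching bounds on the numbers of vertices which can be recognised. Almost all of these vertices have degree $o(\log t)$.

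We allow $b$ errors on the protected colour, where $b=b(t)=o(t)$ is a non-negative integer. The problem of [5] is $b=0$. Let

$$\ell=\log\frac{t}{b+1},\qquad \kappa=\frac1p-m(q+\lambda p)^{m-1},\qquad \beta=\frac{m+1+p}{2+p}.$$

We have $\kappa>0$ unless $mp=1$, and $\kappa=1/p-m$ when $mp\le1$. The theorems hold for all fixed $m\ge1$ and $0<p<1$, with positive constants $K,c,C$ depending on $m,p$.

**Theorem 1.** *Algorithm* CLASSIFY-RED *takes time $O(t)$, and* **whp**

i) *Mis-classifies at most $b$ blue vertices.*

ii) *If $b=0$, correctly classifies every red vertex of degree at least $K\log t$.*

iii) *Mis-classifies a proportion of the red vertices which is at most*

$$\lambda-c\,\ell^{-\kappa}\quad(mp\ne1),\qquad\qquad 1-\frac{2-o(1)}{(m-1)\log\ell}\quad(mp=1).$$

Thus the condition $q>\lambda$ is not needed, and the proportion is strictly less than $\lambda$. The next theorem names members of the society while protecting outsiders.

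**Theorem 2.** *Algorithm* CLASSIFY-BLUE *takes time $O(t^2)$, and* **whp** *mis-classifies at most $b$ red vertices and correctly classifies a proportion at least $c\,\ell^{-1/\beta}$ of the blue vertices.*

The expected proportion of blue vertices with degree $\Omega(\log t)$ is only $O((\log t)^{-(2+p)/(1+p)})$, by Lemma 2(i). For $b=0$, Theorem 2 exceeds this by a power of $\log t$.

**Theorem 3.** *Take any algorithm, possibly randomised, of any running time, and give it the order of arrival. The following hold* **whp**.

i) *If it mis-classifies at most $b$ blue vertices, then it mis-classifies some red vertex of degree at least $c\ell$, and a proportion of the red vertices which is at least*

$$\lambda-C\ell^{-\kappa}\quad(mp\ne1),\qquad\qquad 1-\frac{2+o(1)}{(m-1)\log\ell}\quad(mp=1).$$

ii) *If it mis-classifies at most $b$ red vertices, then it correctly classifies a proportion at most $C\ell^{-1/\beta}$ of the blue vertices.*

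In particular $\lambda$ is the optimal limiting proportion. We do not determine the best values of $K,c,C$.

Below, $c,C$ denote constants which may change from line to line, and $t$ is large. We write $d(S,s)$ for the total degree of a set $S$ in $G(s)$, and $d(S)=d(S,t)$. In each section $\Delta$ is an integer of order $\ell$, and $h=\lceil\sqrt\Delta\rceil$. Since $\ell\to\infty$ and $\ell\le\log t$, the quantities $t^{-c}$, $e^{-c\ell}$ and $e^{-h}$ are smaller than every negative power of $\ell$. We call them *negligible*.

## 2 Algorithm CLASSIFY-RED

A *leaf* is a vertex of in-degree zero. Let $z(S)$ be the number of edges of $G(t)$ from leaves into $S$. Put

$$\eta_R=\frac p{1+p},\quad \eta_B=\frac{1+p}{2+p},\quad \zeta_R=\frac1{m+1},\quad \zeta_B=\frac1{2+p}\left(\frac1{(m+1)\eta_B}+\frac p{\eta_B+m\eta_R}\right).$$

As $\eta_R<\eta_B$, we have $\zeta_B>\zeta_R$. Let $\zeta=(\zeta_R+\zeta_B)/2$ and $\delta=(\zeta_B-\zeta_R)/4$, and abbreviate $\eta_R$ to $\eta$. Let $K=4/c_0$, with $c_0$ from Lemma 1, and let $\Delta=\lceil K\ell\rceil$. A *hub* is a vertex of degree at least $\Delta$.

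**begin-algorithm-CLASSIFY-RED**

**A1** Put a hub $v$ into $\boldsymbol R$ if $z(v)<\zeta d(v)$, and otherwise into $\boldsymbol B$.

**A2** Repeat $h$ times: simultaneously add to $\boldsymbol R$ all non-hubs with an edge into $\boldsymbol R$. Then put all remaining vertices into $\boldsymbol B$.

**end-algorithm-CLASSIFY-RED**

Step A2 is the propagation rule of [5], limited in depth. It is a breadth first search, so the total time is $O(t)$.

### Analysis of Algorithm CLASSIFY-RED

We begin with five lemmas, which are proved in the Appendix.

Split each edge into two half-edges, its *tail* and its *head*. Both are born at the step when the edge is added (step 0 for $G(0)$), and each has the colour of the vertex where it lies. The *kind* of a step is $B$ if the new vertex is blue, and $j$ if the new vertex is red and sends $j$ edges to red vertices. The kinds are independent and identically distributed, and we call their sequence the *plan*.

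The plan is *regular* if, for every $s\le t$, the number of steps of each kind up to $s$ is within $t^{0.6}$ of its mean. By Hoeffding's inequality [8] this holds **whp**. For a regular plan,

$$D_A(s)=\theta_As+O(t^{0.6}),\qquad \theta_R=mp(1+p),\quad\theta_B=mq(2+p).\tag{1}$$

A random vertex set is *adapted* if, for every $s$, its members in $G(s)$ are determined by the coloured process up to step $s$.

**Lemma 1.** *There are $\epsilon_0,c_0>0$ such that, for every adapted set $S$ of $A$-coloured vertices and every $k\ge1$,*

$$\mathbf{Pr}\big(\text{plan regular},\ d(S)=k,\ |S|\le\epsilon_0k,\ |z(S)-\zeta_Ak|>\delta k\big)\le4e^{-c_0k}.$$

Given the plan, we use the standard copying description of preferential attachment. Each head born at step $s\ge1$ independently *copies* a uniformly chosen half-edge of its own colour born before $s$, and lies at the same vertex. All estimates made for a fixed regular plan are uniform in the plan.

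Let $f$ be a half-edge born by step $u$. Its *family started at $u$* consists of $f$ and, recursively, every head born after $u$ which copies a member. We may specify some *excluded* heads, which never join. All members of a family lie at one vertex.

If $v$ is red, let $F(v)$ be the set of red vertices reachable from $v$. If $v$ is blue, let $F(v)$ be the set of blue vertices from which $v$ is reachable. In both cases $v\in F(v)$.

**Lemma 2.** *Fix a regular plan, and let $t^{0.7}\le u\le s\le t$. Define $X_s,\alpha$ in either of these ways.*

(a) *$X_s$ is the size at step $s$ of an $A$-coloured family started at $u$, with at most $t^{0.1}$ specified heads excluded, and $\alpha=\eta_A$.*

(b) *Vertex $u$ is blue, $X_s=d(F(u),s)$, and $\alpha=\beta$.*

*Then*

i) *$\mathbf E X_s^r=O((s/u)^{r\alpha})$ for each fixed integer $r\ge1$.*

ii) *$\mathbf{Pr}(X_s<x)\le C\,(x(u/s)^\alpha)^{1/(4m)}$ for $1\le x=O(\log t)$.*

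To *move* a head is to re-attach it to another vertex of the same colour born before its edge.

**Lemma 3.** *Fix a regular plan.*

i) *For each constant $C_1$, the expected number of directed paths of length $h$ with all vertices born after $t\Delta^{-C_1}$ is at most $te^{-h}$.*

ii) *If a function $N$ of the graph changes by at most $t^{0.01}$ when one head is moved, then* **whp** *$|N-\mathbf EN|\le t^{0.95}$.*

We compare the red vertices reachable from a red vertex with a branching process, in which time $x$ represents step $te^{-x}$. This adds ages to the binomial branching of [5], in the manner of the local limits of [4].

The process starts with one particle. Each particle lives for an independent exponential time of mean 1, which ends in an *event*. The first event has type $j$ with probability $\binom mjp^jq^{m-j}$. Each later event independently has type $*$ with probability $\pi_*=\eta$, and type $j$ with probability $\pi_j=(1-\eta)\binom mjp^jq^{m-j}$. Type $*$ creates one new particle, and type $j$ creates $j$.

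Let $T\le\infty$ be the extinction time. Let $H=\sum e^{\eta x}$, summed over the times $x$ of all events. Put $\gamma=\kappa\eta$.

**Lemma 4.** *We have $\mathbf{Pr}(T<\infty)=\lambda$. As $L\to\infty$,*

i) *$\mathbf{Pr}(L<T<\infty)=\Theta(e^{-\gamma L})$ if $mp\ne1$, and $\mathbf{Pr}(T>L)\sim2/((m-1)\eta L)$ if $mp=1$.*

ii) *$\mathbf E(H^r;\,T\le L)=O(e^{(r\eta-\gamma)L})$, where $r=\lfloor\kappa\rfloor+1$.*

**Lemma 5.** *Fix a regular plan and $1\le L=O(\log\log t)$. Let $v$ be a uniformly chosen red vertex of $\{1,\dots,t\}$. We can couple $(v,G(t))$ with the branching process so that the following holds. There is a $\sigma$-field $\mathcal E$ determining the branching process, $v$, and the choices of at most $t^{0.1}$ exposed heads. Given $\mathcal E$, the other heads copy independently and uniformly. Outside an event of $\mathcal E$ with negligible probability,*

i) *$\mathcal E$ determines a red half-edge $f$ born by step $2te^{-\min(T,L)}$. There is a directed path from $v$ to the vertex of $f$ on which every vertex but the last is born after $te^{-L}/2$.*

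ii) *If $T\le L$, then $\mathcal E$ determines $F(v)$. The birth steps $u_i$ of the tails at $F(v)$ and of the exposed heads satisfy $u_i\ge te^{-L}/2$ and $\sum_i(t/u_i)^\eta\le4mH$.*

**Step A1.** Apply Lemma 1 to the set which is $\{v\}$ if $v$ has colour $A$, and is otherwise empty. For $k\ge\Delta$, the probability that the plan is regular, $d(v)=k$ and A1 is wrong at $v$ is $O(e^{-c_0k})$.

Call a vertex *spoiled* if it has a directed path of length between $0$ and $h$ to a wrongly classified hub, with no earlier hub on the path. A hub of degree $k$ spoils at most $2k\Delta^h$ vertices. The expected number of spoiled vertices, on the event that the plan is regular, is therefore at most

$$O(t)\sum_{k\ge\Delta}k\Delta^he^{-c_0k}\le te^{-c_0\Delta/2}\le(b+1)e^{-\ell}.$$

By Markov's inequality, **whp** at most $b$ vertices are spoiled. A path starting at a blue vertex stays blue, so every mis-classified blue vertex is spoiled. Every mis-classified hub is also spoiled. This proves Theorem 1(i) and (ii).

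**Step A2.** Let $N$ count the vertices with a directed path of length at most $h$ to a red hub. Such a path is entirely red. If its initial vertex is not spoiled, then the first hub on the path is in $\boldsymbol R$, and A2 adds the initial vertex if it is not already there. Thus **whp** at least $N-b$ red vertices are correctly classified.

Fix a regular plan. Suppose the head of an edge from $u$ to $w$ is moved, and $v$ ceases to be counted. A shortest path from $v$ to a red hub either used this edge, or ended at $w$ with $d(w)=\Delta$. So $v$ reached $u$ or $w$ by a path of length at most $h$ on which all degrees were at most $\Delta$. There are at most $2\Delta^{h+1}=t^{o(1)}$ such vertices. The same applies to the reverse move. By Lemma 3(ii), it now suffices to estimate the probability that the random vertex $v$ of Lemma 5 is counted.

Let $L=O(\log\Delta)$ and $1\le x\le L$, and suppose the coupling succeeds with $T\ge x$. Apply Lemma 2(ii) to the family of $f$ started at $\lceil2te^{-x}\rceil$, excluding the exposed heads. This gives

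$$\mathbf{Pr}(\text{the vertex of $f$ is not a hub}\mid\mathcal E)\le C(\Delta e^{-\eta x})^{1/(4m)}.\tag{2}$$

By Lemma 3(i), the probability that the path in Lemma 5(i) is longer than $h$ is negligible.

Suppose $mp\ne1$. Let $L_0=\eta^{-1}\log\Delta+C_0$ and $L=C_1\log\Delta$. Choose the constants so that $L>L_0$, and so that the bound (2) is at most $1/2$ for $x=L_0$ and at most $\Delta^{-\kappa-1}$ for $x=L$. By Lemma 4,

$$\mathbf{Pr}(v\text{ is counted})\ge\mathbf{Pr}(T=\infty)+\tfrac12\mathbf{Pr}(L_0<T<\infty)-O(\Delta^{-\kappa-1})\ge1-\lambda+c\Delta^{-\kappa}.$$

Suppose $mp=1$. Take $x=L=\eta^{-1}(\log\Delta+\log\log\Delta)$. Then the bound (2) is $o(1)$, so

$$\mathbf{Pr}(v\text{ is counted})\ge(1-o(1))\mathbf{Pr}(T>L)=\frac{2-o(1)}{(m-1)\log\Delta}.$$

As $b/t$ is negligible, Theorem 1(iii) follows. □

## 3 Algorithm CLASSIFY-BLUE

A vertex of small degree can still be recognised as blue, because all vertices with a path to a red vertex are red. We look for a set of vertices with paths to $v$ which together have too many leaf neighbours to be red. This is a scan over connected sets, as used for other problems in [2]. We charge a penalty for each vertex used, which limits the number of sets that could give a false result.

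Keep $\Delta=\lceil K\ell\rceil$. Choose a constant $Q\ge\max(2,1/\epsilon_0)$ with $(eQ)^{1/Q}\le e^{c_0/2}$. The *score* of a set $S$ is

$$\operatorname{sc}(S)=z(S)-\zeta d(S)-Q|S|.$$

**begin-algorithm-CLASSIFY-BLUE**

For each vertex $v$:

**B1** By a search along reversed edges, build a tree directed towards $v$ which spans the vertices from which $v$ is reachable.

**B2** Working inwards to $v$, compute $M(w)=\operatorname{sc}(\{w\})+\sum\max(M(w'),0)$, where the sum is over the children $w'$ of $w$ in the tree.

**B3** Put $v$ into $\boldsymbol B$ if $M(v)\ge\Delta$, and otherwise into $\boldsymbol R$.

**end-algorithm-CLASSIFY-BLUE**

The score is additive over vertices, so $M(v)$ is the greatest score of a subtree containing $v$. The time is $O(t)$ for each $v$.

### Analysis of Algorithm CLASSIFY-BLUE

**Red vertices.** Suppose a red vertex $v$ is put into $\boldsymbol B$. Let $S$ be a subtree containing $v$ with score at least $\Delta$, and let $k=d(S)$. Then $S$ is red. As $z(S)\le k$, we have

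$$k\ge\Delta,\qquad|S|\le k/Q,\qquad z(S)\ge(\zeta_R+2\delta)k.\tag{3}$$

The set $S$ need not be adapted, but it occurs in a short list of adapted sets. For $v\ge1$ and $I\subseteq\{1,\dots,k\}$, define $S_I$ as follows. If $v$ is blue, $S_I$ is empty. Otherwise begin with $\{v\}$. Number successively those later vertices which send an edge into the current set, and admit such a vertex exactly when its number is in $I$. If $v$ is in $G(0)$, begin instead with any of the $O(1)$ sets of red vertices of $G(0)$.

These sets are red and adapted. Each member of $S$, other than $v$ and vertices of $G(0)$, has an edge to an older member, and at most $k$ vertices send an edge into $S$. Hence $S=S_I$ for some initial set and some $I$ with $|I|\le k/Q$. There are at most $(eQ)^{k/Q}\le e^{c_0k/2}$ such $I$.

By (3) and Lemma 1, the expected number of red vertices in $\boldsymbol B$, on the event that the plan is regular, is

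$$O(t)\sum_{k\ge\Delta}e^{-c_0k/2}=O((b+1)e^{-\ell}).$$

So **whp** there are at most $b$ of them.

**Blue vertices.** Let $Q'=\max(1/\epsilon_0,(Q+1)/\delta)$. Fix $\epsilon>0$ with $\epsilon^{-\eta_B}\ge3Q'$, and let $t_1=\lceil\epsilon t\rceil$. Let $u=\lceil c_1t\Delta^{-1/\beta}\rceil$, where $c_1$ is a small constant. The *candidates* are the blue vertices in $[u,2u]$. A candidate $v$ is *large* if $d(F(v),t_1)\ge\Delta$.

Fix a regular plan. There are $(q+o(1))u$ candidates. By Lemma 2(ii), each is large with probability at least $3/4$ if $c_1$ is small enough.

Let $N$ count the candidates $v$ for which, in $G(t_1)$, the blue vertices having a path of length at most $h$ to $v$ have total degree at least $\Delta$. These candidates are large. By Lemma 3(i), $\mathbf EN\ge(3/4-o(1))qu$. Moving a head from $w$ to $w'$ affects only vertices reachable from $w$ or $w'$ in at most $h$ steps, and there are at most $2(h+1)m^h=t^{o(1)}$ of these. By Lemma 3(ii), **whp** at least $qu/2$ candidates are large.

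For a large candidate $v$, let $S=F(v)\cap\{1,\dots,t_1\}$, $n=d(S,t_1)$ and $k=d(S)$. The out-neighbours of a member of $S$ are blue and older than it. Hence $S$ is a subtree containing $v$ of the tree built in B1, whichever tree that is.

For $s\ge t_1$, the increment of $d(S,s)$ is conditionally binomial with mean $\rho_sd(S,s)$. Here $\rho_s$ is the number of blue heads born at $s+1$, divided by $D_B(s)$. By (7) in the Appendix, $\prod_{s=t_1}^{t-1}(1+\rho_s)\sim\epsilon^{-\eta_B}$. Given $G(t_1)$, the variable $k$ therefore has mean at least $2Q'n$ and variance $O(n)$. By Chebyshev's inequality, $k<Q'n$ has conditional probability $O(1/\Delta)$. So **whp** this happens for only $o(u)$ large candidates.

Now remove the conditioning on the plan. The set $S$, taken to be empty if $v$ is red, is adapted. If $v$ is large and $k\ge Q'n$, then $k\ge\Delta$ and $|S|\le n\le\epsilon_0k$. Sum Lemma 1 over $v$ and $k\ge\Delta$ and use Markov's inequality. We find that **whp** all but $o(u)$ of these candidates have $z(S)\ge(\zeta+\delta)k$. For them,

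$$\operatorname{sc}(S)\ge\delta k-Qn\ge n\ge\Delta.$$

Thus **whp** at least $qu/3$ blue vertices are put into $\boldsymbol B$. This proves Theorem 2. □

## 4 Arbitrary algorithms

Reversing the colour of all of $F(v)$ creates no edge from blue to red. We show that for many $v$ it also changes the likelihood little. Switching colours is a familiar source of lower bounds for block models (see eg. [1]). Here we have to switch a whole set, and account for its effect on all later steps.

Give a half-edge born at step $s$ the weight $1+\log(t/s)$, which is infinite if $s=0$. Let $W(S)$ be the total weight of the half-edges at $S$. If $S$ avoids $G(0)$, then

$$\max\Big(d(S),\sum_{s=1}^{t-1}\frac{d(S,s)}s\Big)\le W(S)\le d(S)+\sum_{s=1}^{t-1}\frac{d(S,s)}s.\tag{4}$$

In this section $\Delta=\lfloor c_2\ell\rfloor$, where $c_2\le0.01$ is a small constant. A vertex $v$ is *light* if $W(F(v))\le\Delta$, and otherwise *heavy*.

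A given vertex lies in at most $2^\Delta$ connected sets of total degree at most $\Delta$. To see this, search the set from that vertex in a fixed order, recording for each half-edge whether its other end is in the set. At most $\Delta$ answers determine the set.

**Lemma 6.** *Let $A,A'$ be the two colours, in either order, and take any algorithm as in Theorem 3. With probability $1-o(1)$, either more than $b$ vertices of colour $A'$ are mis-classified, or fewer than $te^{-\ell/2}$ light vertices of colour $A$ are correctly classified.*

**Proof**

Condition on the random choices of the algorithm. Let $G$ record the graph, the order of arrival, and the order of the $m$ edges of each new vertex. The output is a function of $G$.

The probability $P(G,\sigma)$ of $G$ with colouring $\sigma$ is a product. Each new vertex contributes $p$ or $q$. Each new edge contributes $p$, $q$ or $1$ for the colour of its head, and a factor $d(w,s-1)/D_{\sigma(w)}(s-1)$ if it goes from $s$ to $w$.

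Suppose $(G,\sigma)$ has a regular plan, and $v$ is light with colour $A$. Let $\sigma^v$ be obtained by reversing the colour of $S=F(v)$. All of $S$ is born after $te^{-\Delta}\ge t^{0.99}$. We compare the two products using (1).

- At most $|S|+d(S)\le2\Delta$ of the factors $p,q,1$ change, each by a ratio of at least $\min(p,q)$.
- The numerators $d(w,s-1)$ are unchanged.
- For each of the at most $\Delta$ heads at $S$, the denominator grows by at most a constant factor.
- For other heads of colour $A$, the denominator does not grow.
- For a head of colour $A'$ born at $s+1$, the denominator is multiplied by $1+d(S,s)/D_{A'}(s)$. By (4), the product of all these multipliers is $e^{O(\Delta)}$.

Hence, with $C$ independent of $c_2$,

$$P(G,\sigma^v)\ge e^{-C\Delta}P(G,\sigma).\tag{5}$$

Let $\mathcal B$ be the set of $(G,\sigma)$ with regular plan for which the conclusion of the lemma fails. Sum (5) over $(G,\sigma)\in\mathcal B$ and over the correctly classified light vertices $v$ of colour $A$.

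Suppose $(G,\sigma')$ occurs on the left. Then at most $b+\Delta$ vertices are classified as $A$ and have colour $A'$ in $\sigma'$, and $v$ is one of them. Given $v$, there are at most $2^\Delta$ choices of $S$, and $S$ determines $\sigma$. So $(G,\sigma')$ occurs at most $(b+\Delta)2^\Delta$ times. It follows that

$$\mathbf{Pr}(\mathcal B)\le\frac{(b+\Delta)2^\Delta e^{C\Delta}}{te^{-\ell/2}}\le\Delta e^{(C+1)\Delta-\ell/2},$$

which is $o(1)$ if $c_2<1/(2C+2)$. □

To prove Theorem 3 it remains to count heavy vertices. Fix a regular plan. Suppose an edge from $u$ to $w$ has its head moved to $w'$. A light vertex $v$ stays light, with the same degree, unless $F(v)$ contains $u$, $w$ or $w'$. At most $3\Delta2^\Delta\le t^{0.01}$ light vertices have this property. By Lemma 3(ii), we need only estimate expectations.

The upper bound in (4) applies equally to the weight of a family, with its size in place of degree. By Minkowski's inequality and Lemma 2(i), in either case of that lemma the total weight $W$ at step $t$ satisfies

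$$(\mathbf EW^r)^{1/r}=O((t/u)^\alpha).\tag{6}$$

**Blue vertices.** By (6), a blue vertex $v\ge t^{0.7}$ is heavy with probability $O((t/v)^{2\beta}/\Delta^2)$. As $2\beta>1$, the expected number of heavy blue vertices is at most

$$O(t\Delta^{-1/\beta})+\sum_{v>t\Delta^{-1/\beta}}O\big((t/v)^{2\beta}\Delta^{-2}\big)=O(t\Delta^{-1/\beta}).$$

With Lemma 6 this proves Theorem 3(ii).

**Red vertices.** Use Lemma 5, and suppose the coupling succeeds with $T\le L$. From any half-edge at $F(v)$, follow the chain of copies back to the first tail or exposed head. This shows that the half-edges at $F(v)$ are covered by the families of the half-edges in Lemma 5(ii), started at their birth steps, with the exposed heads excluded.

Let $r=\lfloor\kappa\rfloor+1$. By (6) and Minkowski's inequality, $\mathbf E(W(F(v))^r\mid\mathcal E)=O(H^r)$. By Lemma 4(ii), up to a negligible error,

$$\mathbf{Pr}(v\text{ is heavy})\le\mathbf{Pr}(T>L)+O(\Delta^{-r}e^{(r\eta-\gamma)L}).$$

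If $mp\ne1$, take $L=\eta^{-1}\log\Delta$. The right side is $1-\lambda+O(\Delta^{-\kappa})$. If $mp=1$, then $r=1$ and $\gamma=0$, and we take $L=\eta^{-1}(\log\Delta-2\log\log\Delta)$. The right side is $(2+o(1))/((m-1)\log\Delta)$. With Lemma 6 this gives the proportions in Theorem 3(i).

Finally, let $u=\lceil t(\epsilon\Delta)^{-1/\eta}\rceil$ for a small constant $\epsilon$. A vertex $v\in[u,2u]$ of kind 0 is red and has $F(v)=\{v\}$. By (6) it is heavy with probability $O(\epsilon)$. By Lemma 2(ii) it has degree less than $\epsilon^2\Delta$ with probability $O(\epsilon^{1/(4m)})$. So there are $\Omega(t\Delta^{-1/\eta})$ light red vertices of degree at least $\epsilon^2\Delta$, in expectation and hence **whp**. This exceeds $te^{-\ell/2}$, and Lemma 6 completes the proof of Theorem 3. □

## 5 Appendix: Distribution of leaves, degrees and fan-outs

**Edges from leaves: proof of Lemma 1.**
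Here we do not condition on the plan. Put

$$\nu_{RR}=\eta_R,\qquad\nu_{BR}=0,\qquad\nu_{BB}=\frac1{2+p},\qquad\nu_{RB}=\frac p{2+p}.$$

Then $\theta_A\nu_{A'A}$ is the expected number of edges added at a step from colour $A'$ to colour $A$. We have $\sum_{A'}\nu_{A'A}=\eta_A$ and $\sum_{A'}a_{A'}=\zeta_A$, where $a_{A'}=\nu_{A'A}/(\eta_A+m\eta_{A'})\le1$.

Fix $A'\in\{R,B\}$. Let $X_s=d(S,s)$, and let $Y_s$ count the edges into $S$ from $A'$-coloured leaves of $G(s)$. Put $Z_s=Y_s-a_{A'}X_s$, so that $|Z_s|\le X_s$. The sum of $Z_t$ over the two choices of $A'$ is $z(S)-\zeta_Ad(S)$.

Let $s\ge s_1=\lceil\epsilon t\rceil$, and suppose that $|D_R(s)-\theta_Rs|$ and $|D_B(s)-\theta_Bs|$ are at most $t^{2/3}$. Given the past, the new vertex sends an expected $(\eta_A+o(1))X_s/s$ edges into $S$. The expected gain in $Y_s$ is $(\nu_{A'A}+o(1))X_s/s$. Each $A'$-coloured leaf has degree $m$, and so ceases to be a leaf with probability $(m\eta_{A'}+o(1))/s$. As $\nu_{A'A}-a_{A'}\eta_A=m\eta_{A'}a_{A'}$, we obtain

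$$Z_{s+1}=\Big(1-\frac{m\eta_{A'}}s\Big)Z_s+\xi_{s+1}-ma_{A'}1\{s+1\in S\}+o(X_s/s).$$

Here $\xi_{s+1}$ is a martingale difference, bounded by a constant, with conditional variance $O(X_s/s)$. The error term is uniform in $S$ and $s$.

Let $\xi'_{s+1}=\xi_{s+1}$ if $X_s\le k$ and the two bounds on total degree hold at $s$, and let $\xi'_{s+1}=0$ otherwise. Put $w_s=\prod_{u=s}^{t-1}(1-m\eta_{A'}/u)\le1$. If the plan is regular, $d(S)=k$ and $|S|\le\epsilon_0k$, then iteration gives

$$|Z_t|\le\big((2\epsilon)^{m\eta_R}+m\epsilon_0+o(1)\big)k+\Big|\sum_{s=s_1+1}^tw_s\xi'_s\Big|.$$

Choose $\epsilon,\epsilon_0$ so that the first term is at most $\delta k/4$. Freedman's inequality [6] says that a martingale with differences bounded by $M$, and total conditional variance at most $\sigma^2$, deviates by $x$ with probability at most $2\exp(-x^2/(2\sigma^2+2Mx))$. Here $\sigma^2=O(k\log(1/\epsilon))$, so the second term exceeds $\delta k/4$ with probability at most $2e^{-c_0k}$. Sum over $A'$. □

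**Growth of degree: proof of Lemma 2.**
Let $n_s$ be a fixed function of the kind of step $s$, with mean $\bar n$. For a regular plan, (1) and summation by parts give

$$\sum_{i=u}^{s-1}\frac{n_{i+1}}{D_A(i)}=\frac{\bar n}{\theta_A}\log\frac su+O(t^{-0.1})\qquad(t^{0.7}\le u\le s\le t).\tag{7}$$

In case (a), let $\rho_i$ be the number of $A$-coloured heads born at $i+1$ and not excluded, divided by $D_A(i)$. The exclusions change $\sum\rho_i$ by $O(t^{-0.6})$.

In case (b), let $\rho_i=(m-j)/D_B(i)$ if step $i+1$ has kind $j$, and let $\rho_i=m(m+1)/D_B(i)$ if it has kind $B$. Each head landing in $F(u)$ adds 1 to $X_i$, and a blue vertex sending at least one such head adds its own $m$ tails. The mean numerator is $mq(m+1+p)=\beta\theta_B$.

In both cases $\sum_{i=u}^{s-1}\rho_i=\alpha\log(s/u)+o(1)$ and $1\le X_u\le m$. The increment $Y=X_{i+1}-X_i$ lies in $[0,2m]$, and given the past it satisfies

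$$\rho_iX_i\,(1-O(X_i/i))\le\mathbf EY\le\rho_iX_i.$$

We use ratios of gamma functions, as in [9]. Let $r$ be a positive integer or $-1/(4m)$, and let

$$\phi(x)=\Gamma\Big(\frac x{2m}+r\Big)\Big/\Gamma\Big(\frac x{2m}\Big).$$

On $x\ge1$ this function is $\Theta(x^r)$. It is convex, being a polynomial with non-negative coefficients in the first case and a positive multiple of a beta integral in the second. Since $\phi(x+2m)=\phi(x)(1+2mr/x)$, convexity gives

$$\phi(x+Y)\le\phi(x)(1+rY/x).$$

For $r>0$ it follows that $\mathbf E\phi(X_{i+1})\le(1+r\rho_i)\mathbf E\phi(X_i)$, which proves (i). For $r=-1/(4m)$ it follows that

$$\mathbf E(\phi(X_{i+1});X_{i+1}<x)\le\big(1+r\rho_i+O(x/i^2)\big)\,\mathbf E(\phi(X_i);X_i<x).$$

Hence $cx^r\,\mathbf{Pr}(X_s<x)\le C(s/u)^{r\alpha}$, which proves (ii). □

**Long paths and concentration: proof of Lemma 3.**
Let $t^{0.7}\le w<u$. Given $G(w)$, the expected degree of $w$ at step $u-1$ is $O(u/w)$, by Lemma 2(i) applied to its tails. So the conditional expected number of edges from $u$ to $w$ is at most $C/w$. Apply this along a path, beginning with the youngest edge. The expectation in (i) is at most

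$$\frac t{h!}\Big(\sum_{t\Delta^{-C_1}<w\le t}\frac Cw\Big)^h=\frac{t\,(O(\log\Delta))^h}{h!}\le te^{-h}.$$

For (ii), reveal together the choices of all heads born by $s_0=\lceil t^{0.7}\rceil$. Then reveal the others singly, in order of birth. Consider the Doob martingale of $N$.

Changing the choice of a head born at $s>s_0$, with all other choices fixed, moves only its family. As $\eta_R,\eta_B<2/3$, this family has expected size $O((t/s)^{2/3})$, whatever has been revealed. The martingale difference is therefore $O(t^{0.01}(t/s)^{2/3})$.

Changing the first block moves only heads in $O(s_0)$ families started at $s_0$. The first difference is therefore $O(t^{0.01}s_0(t/s_0)^{2/3})=O(t^{0.91})$. Thus $N$ has variance $O(t^{1.82})$, and Chebyshev's inequality proves (ii). □

**The branching process: proof of Lemma 4.**
Let $g(y)=(q+py)^m$ and $\mu=g'(\lambda)$. Then $\gamma=(1-\eta)(1-\mu)<1$, and $\gamma>0$ unless $mp=1$. Let $y(x)$ be the probability that the line of a particle other than the first dies out within time $x$. The backward equation is

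$$y'=(1-\eta)(g(y)-y),\qquad y(0)=0.$$

So $u=\lambda-y$ is positive and decreases to 0. Hence $\mathbf{Pr}(T<\infty)=g(\lambda)=\lambda$, and

$$\mathbf{Pr}(L<T<\infty)=\lambda e^{-L}+\int_0^Le^{-x}\big(\lambda-g(y(L-x))\big)\,dx.\tag{8}$$

If $mp\ne1$, then $u'=-\gamma u+O(u^2)$. Thus $u$ decays exponentially, $\log u+\gamma x$ converges, and $u=\Theta(e^{-\gamma x})$. If $mp=1$, then $g''(1)=q$ and $(1/u)'\to(1-\eta)q/2=(m-1)\eta/2$. In both cases $\lambda-g(y)\sim\mu u$, and (i) follows from (8).

If $mp=1$, the expected number of particles is always 1. So $\mathbf E(H;T\le L)\le\int_0^Le^{\eta x}dx$, which proves (ii) in this case.

Let $mp\ne1$, and condition on extinction. A branching process with offspring generating function $\psi$ and extinction probability $\lambda$ becomes, under this conditioning, a branching process with generating function $\psi(\lambda y)/\lambda$ (see [3]). The lifetimes are unaffected. After the first event we have $\psi(y)=\eta y+(1-\eta)g(y)$, so the conditioned mean is $\psi'(\lambda)=1-\gamma$.

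Let $M_k(x)$ be the $k$-th moment of the conditioned population at time $x$, started from one such particle. Then $M_1=e^{-\gamma x}$. As offspring numbers are bounded, $M_k'\le-k\gamma M_k+O(M_{k-1})$ for $k\ge2$. By induction, $M_k=O(e^{-\gamma x})$. Since $\gamma<1$, the same bound holds when we include the wait for the first event.

Let $N_j$ be the number of events after time $j$. This is the sum of the total progenies of the particles alive at $j$. Each total progeny has all moments finite, as the process is subcritical with bounded offspring. Hence $\mathbf EN_j^r=O(e^{-\gamma j})$. If $T\le L$, then $H\le\sum_{0\le j\le L}e^{\eta(j+1)}N_j$. As $r\eta>\gamma$, Minkowski's inequality proves (ii). □

**The red fan-out: proof of Lemma 5.**
Give a tail of a new red vertex of kind $j$ the type $j$. Give every other red half-edge the type $*$. By regularity, the number of red half-edges of type $i$ born by step $s$ is $\pi_i\theta_Rs+O(t^{0.6})$.

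We handle particles in order of creation. Write the lifetime of the current particle as $-\log U$, with $U$ uniform on $(0,1)$.

For the first particle, choose the kind of $v$ with its correct distribution, independently of $U$, and maximally coupled with the type of the first event. If there are $n$ vertices of this kind, let $v$ be the $\lceil Un\rceil$-th oldest. Then $v$ is uniform and $v=tU+O(t^{0.6})$. If the event occurs by time $L$, match the new particles with the red heads of the out-edges of $v$.

Now take a particle matched with a head born at step $u$. We expose the choice of this head as follows. Choose the type of the copied half-edge with its correct distribution, independently of $U$, and maximally coupled with the type of the event. The types differ with probability $O(t^{0.6}/u)$. If there are $n$ available half-edges of the chosen type, copy the $\lceil Un\rceil$-th oldest. Given everything done so far, this is a uniform choice. The copied half-edge is born at step $uU+O(t^{0.6})$.

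If this event occurs by time $L$, we match its new particles. For type $*$ we use the copied head. For type $j$ we use the $j$ red heads of the out-edges of the vertex whose tail was copied. Particles created after time $L$ are not handled.

We stop and declare failure if the types differ, or a copied half-edge was born at a step already met, or more than $t^{0.1}$ particles need handling. Thus no head is exposed twice. Until failure, errors in birth steps at most add along a line of descent. So an event at time $x$ corresponds to step $te^{-x}+O(t^{0.7})$, and all exposed heads are born after $te^{-L}/2=t^{1-o(1)}$.

The first two causes of failure therefore have total probability at most $t^{-0.3+o(1)}$. The expected number of particles created by time $L$ is $e^{O(L)}=t^{o(1)}$, so the third has probability at most $t^{-0.1+o(1)}$.

Let $\mathcal E$ record this exploration and the whole branching process. Give all unexposed heads fresh independent uniform choices. Then $(v,G(t))$ has the correct distribution.

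Suppose there is no failure. If $T>L$, some handled particle has its event after $L$, and we choose that event. If $T\le L$, we choose the last event. Let $f$ be the half-edge copied at the chosen event, or a tail of $v$ if it is the first event. The ancestral events of types other than $*$ give the path required in (i).

If $T\le L$, every red head of an out-edge of a vertex found has been traced to a tail. So $F(v)$ is exactly the set of vertices found at events of types other than $*$. An event at time $x$ accounts for at most $m$ tails at $F(v)$ and at most $m$ exposed heads, all born at step $(1+o(1))te^{-x}$. This proves (ii). □
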